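\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\aefone}{\textup{AEF-1}}
\newcommand{\aefoo}{\textup{AEF[1,1]}}
\newcommand{\eef}{\textup{$e$-EF[1,1]}}

\title{Fair and Efficient Allocation\\ When Entitlements Depend on the Bundle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a collaboration, what an agent is entitled to may depend on the resources she is given. Han, Tao, and Xia modeled this by average envy-freeness (AEF), which divides the value of a bundle by its size. We determine how many item deletions are needed to reconcile this kind of fairness with fractional Pareto optimality (fPO) under additive valuations. The answer is one from each of the two bundles being compared.

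Without quotas, we prove that such an allocation exists for values of any sign, even if each agent's entitlement is an \emph{arbitrary} positive function of her own bundle. For AEF with nonnegative values, we prove existence under all agent-specific lower and upper quotas that can be met without an empty bundle. Here fPO is relative to the quotas. One deletion in total is not enough: AEF up to one item is incompatible with fPO, even with positive values and no quotas. The allocations in both existence theorems can be found in polynomial time for a fixed number of agents.
\end{abstract}

\section{Introduction}

A division of indivisible items should be fair, and it should not be wasteful. Under additive valuations these goals are compatible: some Pareto optimal allocation is envy-free up to one item, both for goods~\citep{CKM19,BKV18} and for chores~\citep{Mah26}. This remains true for agents with unequal entitlements~\citep{CISZ21,Mah26}, provided that the entitlements are numbers fixed in advance.

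\citet{HTX23} observed that in collaborations they often are not. An agent who receives more resources is expected to contribute more, and so her claim grows with her bundle.

\begin{ex}\label{ex:intro}
Several hospitals divide a stock of equipment. They agree that a hospital's claim is proportional to the number of patients it will treat. That number depends on the equipment it receives, and not additively. A scanner may add no capacity without a workstation, and the same scanner adds more capacity in one hospital than in another.
\end{ex}

Han, Tao, and Xia take the entitlement to be the number of items received, which gives \emph{average envy-freeness} (AEF). They show that its relaxation \aefone{}, which deletes one item from one of the two compared bundles, can always be satisfied. Three difficulties remain. First, their allocation gives all agents but one at most a single item, and it has no efficiency guarantee. Second, once quotas on bundle sizes exclude such outcomes, \aefone{} allocations may not exist, and deciding whether they do is NP-complete. Third, counting items is a coarse measure of contribution. They name item-dependent entitlements and other relaxations of AEF as directions for further work.

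This leads to our question: \textbf{can an allocation be fair and efficient when it determines the entitlements by which it is judged?}

\subsection{Envy-freeness with bundle-dependent entitlements}

Let $e_i(S)>0$ be the entitlement of agent $i$ when she holds the bundle $S$. We call an allocation $A$ \emph{\eef{}} if for all agents $i,h$ one can delete at most one item from $A_i$ and at most one from $A_h$ so that the remaining sets $S$ and $T$ satisfy
\[
\frac{v_i(S)}{e_i(S)}\ \ge\ \frac{v_i(T)}{e_h(T)} .
\]
As in \aefone{}, a deleted item counts toward neither the value nor the entitlement. When the entitlement is the bundle size, we write \aefoo{}. When the entitlements are constant and the items are all goods or all chores, only one of the two deletions can help. The notion is then exactly weighted envy-freeness up to one item (WEF1).

\subsection{Our contribution}

Table~\ref{tbl:result} lists the results. Valuations are additive throughout, and efficiency means fractional Pareto optimality (fPO) with respect to the agents' total values.

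Without quotas, an \eef{} and fPO allocation always exists (Theorem~\ref{thm:general}). The positive functions $e_i$ may differ between agents and need not be additive or monotone, so the theorem covers Example~\ref{ex:intro}. Constant entitlements give the known existence theorems for goods and for chores as special cases.

For goods with constant entitlements, a single deletion suffices. We show that this fails when entitlements depend on the bundle: there is an instance with positive values and no quota in which no \aefone{} allocation is fPO (Theorem~\ref{thm:counter}).

The second deletion also removes the obstacle posed by quotas. For nonnegative values and any agent-specific lower and upper bounds that can be met without an empty bundle, there is an \aefoo{} allocation that is fPO subject to these bounds (Theorem~\ref{thm:quota}). The condition on the bounds is necessary whenever there are at least as many items as agents.

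Both kinds of allocation can be computed in polynomial time for a fixed number of agents (Theorem~\ref{thm:alg}). For a general number of agents, a result of \citet{Shah26} implies that both problems are PPAD-hard.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Criterion} & \textbf{Entitlement} & \textbf{Values} & \textbf{Quota} & \textbf{Result}\\ \midrule
\eef{} and fPO & Any function of own bundle & Any sign & None & Always exists\\
\aefone{} and fPO & Bundle size & Positive & None & May not exist\\
\aefoo{} and fPO & Bundle size & Nonnegative & Any proper & Always exists\\ \bottomrule
\end{tabular}
\caption{Results for additive valuations and positive entitlements. A quota is proper if it can be met with no empty bundle.}\label{tbl:result}
\end{table}

\section{Related Works}

For fixed entitlements, \citet{CISZ21} prove that WEF1 and Pareto optimality are compatible for goods, building on the market approach of \citet{BKV18}. \citet{Mah26} proves the analogue for chores by a fixed-point argument on welfare weights. For values of both signs, \citet{LLTZ26} combine fPO with weighted envy-freeness up to one transfer. The closest result to Theorem~\ref{thm:general} is that of \citet{Shah26}, who obtains weighted EF[1,1] with fPO. This is the case of Theorem~\ref{thm:general} in which every $e_i$ is constant. The relaxation EF[1,1] is due to \citet{SHS23}. Without efficiency, it is known to be achievable for broad classes of non-additive valuations~\citep{BLV26,CRDS26}. With efficiency, EF1 can fail already for submodular goods~\citep{MS26}.

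Under cardinality constraints, \citet{KM26} find balanced EF1 and fPO allocations in special cases, and \citet{CSV26} prove that they exist for all additive goods. As reported by \citet{Shah26}, an addendum to the latter paper treats lower and upper bounds that are common to all agents. These results compare total values. Theorem~\ref{thm:quota} lets every agent have her own bounds, in which case envy in total value cannot be removed by any fixed number of deletions. With equal exact quotas, it recovers balanced EF1 and fPO.

We use several existing ideas. Certifying fairness by prices follows \citet{BKV18}. Fixed-point maps that force a large ratio between welfare weights appear in \citet{CT21} and \citet{BCS26}. Rounding a market allocation along a forest appears in \citet{BK19}, and the connectivity argument in Lemma~\ref{lem:level} is in the spirit of \citet{Bal61}. Rounding along a sorted order goes back to \citet{ST93} and \citet{BCKM13}, and our use of sorted prices is related to the price interlacing of \citet{CSV26}. Threshold gadgets similar to those in our counterexample appear in the hardness proof of \citet{Shah26}. The main new ingredients are two ways of assigning a price level to a fractional bundle so that the level survives rounding (Lemmas~\ref{lem:level} and~\ref{lem:qlevel}).

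\section{Preliminaries}

\paragraph{Problem Instance}
There are agents $N=[n]$ and a set $M$ of $m$ items. Agent $i$ has an additive valuation $v_i$ with real item values, and an \emph{entitlement function} $e_i:2^M\to\R_{>0}$. The choice $e_i(S)=\max\{|S|,1\}$ gives the \emph{average value} $u_i(S)=v_i(S)/|S|$, with $u_i(\emptyset)=0$. For $a\in\R^M$ we write $a(S)=\sum_{g\in S}a(g)$, and $\one_S$ is the indicator vector of $S$.

\paragraph{Allocation and Quota}
An allocation $A=(A_1,\dots,A_n)$ is a partition of $M$ into possibly empty bundles. A fractional allocation $x$ consists of vectors $x_i\in[0,1]^M$ with $\sum_i x_i(g)=1$ for each $g$, and $v_i(x_i)=\sum_g v_i(g)x_i(g)$. A quota $Q$ specifies integers $0\le l_i\le r_i$. An integral or fractional allocation is \emph{feasible} if $l_i\le x_i(M)\le r_i$ for all $i$. Without a quota, every allocation is feasible. The quota is \emph{proper} if some feasible integral allocation has no empty bundle.

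A \emph{trimming} of a set is a subset obtained by deleting at most one item.

\begin{dfn}[\eef{}, \aefoo{} and \aefone{}]
Agent $i$ \emph{accepts} agent $h$ in $A$ if there are trimmings $S$ of $A_i$ and $T$ of $A_h$ with $v_i(S)/e_i(S)\ge v_i(T)/e_h(T)$. The allocation is \eef{} if every agent accepts every other agent. For average values we call it \aefoo{}. It is \aefone{} if, moreover, each comparison can be made with $S=A_i$ or $T=A_h$.
\end{dfn}

\begin{dfn}[fPO]
A feasible allocation $A$ is \emph{fractionally Pareto optimal} if no feasible fractional allocation $x$ has $v_i(x_i)\ge v_i(A_i)$ for all $i$, with at least one strict inequality.
\end{dfn}

\paragraph{Weights and Certificates}
We study two models. The \emph{free model} has real values, arbitrary entitlement functions and no quota. The \emph{quota model} has nonnegative values and a proper quota, and it compares average values. For weights $\lambda\in\R_{>0}^n$, let $X(\lambda)$ be the set of feasible fractional allocations that maximize $\sum_i\lambda_iv_i(x_i)$. It is a standard consequence of linear programming duality that $A$ is fPO if and only if $A\in X(\lambda)$ for some $\lambda\in\R_{>0}^n$.

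\begin{dfn}[Certified allocation]
Let $K>1$. An allocation $A$ is \emph{$K$-certified} if $A\in X(\lambda)$ for some $\lambda\in[K,K^n]^n$ such that, for all $i,h$ with $\lambda_i<K\lambda_h$:
\begin{enumerate}
\item[\textup{(C1)}] agent $i$ accepts agent $h$;
\item[\textup{(C2)}] in the quota model, $|A_h|\ge2$ implies $A_i\ne\emptyset$.
\end{enumerate}
\end{dfn}

In each model we will show that certified allocations exist for every $K$, and that they are fair when $K$ is large. We may assume that some value is nonzero. Let $V=\max_{i,g}|v_i(g)|$, let $\gamma$ be the smallest positive number of the form $|v_i(g)|$ or $|v_i(g)-v_i(g')|$, and put
\[
K^*=3V/\gamma .
\]

\begin{lem}\label{lem:closed}
Fix $K$, the entitlements and the quota. If $A$ is $K$-certified for each profile in a sequence $v^t\to v$, then it is $K$-certified for $v$.
\end{lem}
\begin{proof}
Pass to a subsequence on which the weights $\lambda^t$ converge to some $\lambda$. Optimality passes to the limit. If $\lambda_i<K\lambda_h$, then $\lambda^t_i<K\lambda^t_h$ for large $t$. So (C2) holds, and one pair of trimmings witnesses (C1) for infinitely many $t$. That pair also witnesses (C1) for $v$.
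\end{proof}

\paragraph{Prices and Levels}
Let $P=[-B,B]^M$ be a box of price vectors. A \emph{price rule} assigns to each $\lambda\in[K,K^n]^n$ a nonempty convex set $\Pi(\lambda)\subseteq P$, and has a closed graph. A \emph{level rule} assigns to each $(\xi,p)\in[0,1]^M\times P$ a nonempty interval $\Lambda(\xi,p)\subseteq\R$, and has a closed and bounded graph. A level will stand for the price of the fractional bundle $\xi$ per unit of entitlement.

We do not try to make all levels equal. It is enough that an agent with a lower level has a much larger weight.

\begin{lem}\label{lem:fixed}
For every $K>1$, price rule $\Pi$ and level rules $\Lambda_1,\dots,\Lambda_n$, there are $\lambda\in[K,K^n]^n$, $x\in X(\lambda)$, $p\in\Pi(\lambda)$ and $\tau_i\in\Lambda_i(x_i,p)$ such that, for all $i,h$,
\[
\lambda_i<K\lambda_h\quad\Longrightarrow\quad\tau_i\ge\tau_h .
\]
\end{lem}
\begin{proof}
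Let $Y$ be the convex hull of all permutations of $(1,\dots,n)$, and put $\lambda(y)=(K^{y_1},\dots,K^{y_n})$. Consider the correspondence
\[
(y,x,p,\tau)\ \mapsto\ \Big(\operatorname*{arg\,min}_{y'\in Y}\ \tau\cdot y'\Big)\times X(\lambda(y))\times\Pi(\lambda(y))\times\prod_i\Lambda_i(x_i,p).
\]
Its domain is the product of $Y$, the feasible polytope, $P$, and a cube containing all vectors of levels. It has nonempty convex values and a closed graph, so it has a fixed point by Kakutani's theorem. Suppose that $\tau_i<\tau_h$ at this point. Every permutation $y'$ that minimizes $\tau\cdot y'$ has $y'_i\ge y'_h+1$, since otherwise exchanging these two entries would lower the objective. The point $y$ is a convex combination of such permutations. Hence $y_i\ge y_h+1$, that is, $\lambda_i\ge K\lambda_h$.
\end{proof}

\section{Fairness and Efficiency without quotas}

In this section we prove existence for arbitrary entitlement functions. We then show that both deletions are needed, already for average values.

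\begin{thm}\label{thm:general}
Without a quota, for all additive valuations with real values and all entitlement functions $e_i:2^M\to\R_{>0}$, there is an allocation that is \eef{} and fPO.
\end{thm}

The obvious level of a fractional bundle is its price divided by some interpolation of $e_i$. But an interpolated ratio need not be close to the ratio of the bundle that rounding produces. We instead define levels directly through the integral bundles that we are willing to round to.

Fix an agent $i$ and prices $p$. For a bundle $S$, let $I_i(S)$ be the smallest closed interval containing $p(T)/e_i(T)$ for all trimmings $T$ of $S$. Define
\begin{equation}\label{eq:level}
\Lambda_i(\xi,p)=\big\{\tau\in\R:\ \xi\in\conv\{\one_S:\tau\in I_i(S)\}\big\}.
\end{equation}
Thus $\tau$ is a level of $\xi$ if $\xi$ is a lottery over bundles, \emph{each} of which has a trimming with ratio at most $\tau$ and a trimming with ratio at least $\tau$. The key fact is that such a $\tau$ always exists.

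\begin{lem}\label{lem:level}
For every entitlement function $e_i$, formula~\eqref{eq:level} defines a level rule.
\end{lem}
\begin{proof}
Fix $\xi$ and $p$. For $a\in\R^M$ put
\[
C(a)=\{S\subseteq M: a(S)\ge a\cdot\xi\},\qquad J(a)=\bigcup_{S\in C(a)}I_i(S).
\]
The family $C(a)$ contains $S_a=\{g:a(g)>0\}$. Any $S\in C(a)$ can be turned into $S_a$ by adding or deleting one item at a time without decreasing $a(S)$, and hence without leaving $C(a)$. If two bundles differ in one item, then the smaller is a trimming of both, so their intervals intersect. Therefore $J(a)$ is a nonempty compact interval.

By the separation theorem, $\tau\in\Lambda_i(\xi,p)$ if and only if for every $a$ there is a bundle $S$ with $\tau\in I_i(S)$ and $a(S)\ge a\cdot\xi$. That is,
\[
\Lambda_i(\xi,p)=\bigcap_{a\in\R^M}J(a),
\]
which is an interval.

Suppose that it is empty. There are finitely many distinct intervals $J(a)$, so two of them are disjoint. Choose $a_0,a_1$ and $\tau$ such that $J(a_0)$ lies strictly below $\tau$ and $J(a_1)$ strictly above it. Put $a_t=(1-t)a_0+ta_1$ for $t\in[0,1]$. Every $S$ with $\tau\in I_i(S)$ satisfies $a_t(S)<a_t\cdot\xi$ for $t=0$ and $t=1$, and hence for all $t$. So each $J(a_t)$ lies strictly on one side of $\tau$. For $t'$ close to $t$ we have $C(a_{t'})\subseteq C(a_t)$, and thus $J(a_{t'})\subseteq J(a_t)$. The side is therefore locally constant in $t$. This is impossible, because it differs at $t=0$ and $t=1$.

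The graph is bounded because all ratios $p(T)/e_i(T)$ are bounded on $P$. To see that it is closed, let $(\xi^t,p^t,\tau^t)\to(\xi,p,\tau)$ with $\tau^t\in\Lambda_i(\xi^t,p^t)$. Pass to a subsequence on which the family of bundles in~\eqref{eq:level} is constant. Its convex hull contains $\xi$. The endpoints of $I_i(S)$ are continuous in the prices, so each member $S$ of the family has $\tau\in I_i(S)$ at the prices $p$.
\end{proof}

Each agent now has her own lottery, and we must combine them. The \emph{support graph} of a fractional allocation $x$ joins agent $i$ to item $g$ when $x_i(g)>0$.

\begin{lem}\label{lem:forest}
Let the support graph of $x$ be a forest. Suppose that each $x_i$ is a convex combination, with positive coefficients, of the vectors $\one_S$ for $S$ in a family $\mathcal B_i$. Then there is an allocation $A$ with $A_i\in\mathcal B_i$ for all $i$.
\end{lem}
\begin{proof}
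Bundles in $\mathcal B_i$ contain only items adjacent to $i$. Root each tree at an agent, give her any bundle from her family, and proceed downward. Suppose that $A_i$ has been chosen and that $g$ is a child of $i$. Each child $h$ of $g$ has $0<x_h(g)<1$, so $\mathcal B_h$ has a bundle with $g$ and a bundle without it. If $g\in A_i$, give every child of $g$ a bundle without $g$. If $g\notin A_i$, then $x_i(g)<1$, so $g$ has a child. Give one child a bundle with $g$, and give the others bundles without it. Every agent is treated once, and every item is allocated exactly once.
\end{proof}

\begin{prop}\label{prop:free}
In the free model, a $K$-certified allocation exists for every $K>1$.
\end{prop}
\begin{proof}
Call a profile \emph{generic} if $\prod_t v_{i_t}(g_t)\ne\prod_t v_{i_{t+1}}(g_t)$ for every cycle $i_1,g_1,\dots,i_k,g_k$ of $k\ge2$ distinct agents and $k$ distinct items, where $i_{k+1}=i_1$. This excludes the zeros of finitely many nonzero polynomials, so generic profiles are dense. There are finitely many allocations, so by Lemma~\ref{lem:closed} we may assume that $v$ is generic.

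Apply Lemma~\ref{lem:fixed} with the level rules~\eqref{eq:level} and the single-valued price rule $p(g)=\max_i\lambda_iv_i(g)$. Since $x\in X(\lambda)$, we have $\lambda_iv_i(g)=p(g)$ whenever $x_i(g)>0$. Multiplying these equalities around a cycle would contradict genericity, so the support graph is a forest. Lemma~\ref{lem:forest} gives an allocation $A$ in the support of $x$ with $\tau_i\in I_i(A_i)$ for all $i$. In particular $A\in X(\lambda)$.

Let $\lambda_i<K\lambda_h$, so that $\tau_i\ge\tau_h$. There are trimmings $S$ of $A_i$ and $T$ of $A_h$ with
\[
\frac{\lambda_iv_i(S)}{e_i(S)}=\frac{p(S)}{e_i(S)}\ge\tau_i\ge\tau_h\ge\frac{p(T)}{e_h(T)}\ge\frac{\lambda_iv_i(T)}{e_h(T)} .
\]
Hence $i$ accepts $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $A$ be any $K^*$-certified allocation, with weights $\lambda$. It is fPO, and by (C1) we only need to consider pairs with $\lambda_i\ge K^*\lambda_h$. For $g\in A_h$, optimality gives $\lambda_iv_i(g)\le\lambda_hv_h(g)$. So $v_i(g)\le V/K^*<\gamma$, which means $v_i(g)\le0$. In the same way, each $g\in A_i$ has $v_i(g)\ge-V/K^*>-\gamma$, which means $v_i(g)\ge0$. Thus $v_i(A_i)\ge0\ge v_i(A_h)$, and $i$ accepts $h$.
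\end{proof}

An \aefone{} allocation of goods always exists, and WEF1 is compatible with efficiency for every fixed vector of entitlements. One might therefore expect \aefone{} to be compatible with fPO. It is not.

\begin{thm}\label{thm:counter}
There is an instance with strictly positive additive valuations and no quota in which no allocation is both \aefone{} and fPO.
\end{thm}
\begin{proof}[Proof Sketch]
The valuations are nearly identical. Their common part decides who envies whom. Their small differences decide who receives each item, as a function of the rescaled logarithms $y_i$ of the welfare weights.

There are two distinguished agents $a$ and $b$. Each receives an item of very low value when her $y_i$ is positive, and does not receive it when $y_i$ is negative. Under \aefoo{}, both can stay at $y_i=0$ and delete that item. Under \aefone{}, a third agent with one very valuable item uses up the only deletion, so $a$ and $b$ must be compensated for their low items. Auxiliary agents couple the two compensations so that $y_b$ must have the sign of $y_a$, while $y_a$ must have the sign of $-y_b$, and neither can be zero. The full proof is in Appendix~\ref{apx:counter}.
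\end{proof}

\section{Fairness and Efficiency with a quota}

With a quota, \aefone{} can fail even if efficiency is ignored. For example, let two agents each receive three of six items with common values $1,1,1,0,0,0$. The best split gives the averages $1/3$ and $2/3$, and one deletion moves only one of them to $1/2$. Arbitrary entitlements are also out of reach: take $e_i\equiv1$, four items of value $1$, and bundle sizes $1$ and $3$. For average values, however, one deletion from each bundle is enough.

\begin{thm}\label{thm:quota}
For all nonnegative additive valuations and every proper quota $Q$, there is an \aefoo{} allocation that satisfies $Q$ and is fPO among the fractional allocations satisfying $Q$.
\end{thm}

Properness is necessary when $m\ge n$. If some bundle is empty, then another has at least two items, and \aefoo{} fails when all values are $1$.

Under a quota, the support graph can have cycles even for generic valuations, so Lemma~\ref{lem:forest} does not apply. We instead define a level that survives \emph{every} rounding along the order of prices.

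\paragraph{Step 1: prices}
Fix $K>1$. For $\lambda\in[K,K^n]^n$ and $p\in\R^M$, put $q_i=\max_g\big(\lambda_iv_i(g)-p(g)\big)$ and
\[
G_\lambda(p)=p(M)+\sum_i\max\{l_iq_i,\,r_iq_i\}.
\]
This is the maximum of the Lagrangian $p(M)+\sum_{i,g}(\lambda_iv_i(g)-p(g))x_i(g)$ over all $x\ge0$ with $l_i\le x_i(M)\le r_i$. By linear programming duality, $\min_pG_\lambda(p)$ equals the maximum weighted welfare. A basic optimal dual solution is given by one of finitely many linear functions of $\lambda$. So a single box $P=[-B,B]^M$ contains a minimizer for every $\lambda\in[K,K^n]^n$.

Let $\Pi(\lambda)$ be the set of minimizers in $P$. This is a price rule, since $G_\lambda(p)$ is convex in $p$ and jointly continuous. If $x\in X(\lambda)$ and $p\in\Pi(\lambda)$, then $x$ maximizes the Lagrangian. Hence, for all $i$ and $g$,
\begin{equation}\label{eq:slack}
\lambda_iv_i(g)\le q_i+p(g),\quad\text{with equality if }x_i(g)>0 .
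\end{equation}
The term $q_i$ cancels when two \emph{averages} are compared, whatever the sizes of the two nonempty sets. This is why average values work well with quotas.

\paragraph{Step 2: levels}
For $t\ge0$, let $\alpha(t)=\max\{\lceil t\rceil-1,0\}$ and $\beta(t)=\lfloor t\rfloor$. Then $\alpha\le\beta$, the function $\alpha$ is lower semicontinuous, and $\beta$ is upper semicontinuous. Given $(\xi,p)\in[0,1]^M\times P$, write $U_z=\{g:p(g)\ge z\}$ and $D_z=M\setminus U_z$. Define
\begin{align*}
\Phi^-(\tau)&=\int_\tau^\infty\alpha(\xi(U_z))\,dz-\int_{-\infty}^\tau\beta(\xi(D_z))\,dz,\\
\Phi^+(\tau)&=\int_\tau^\infty\beta(\xi(U_z))\,dz-\int_{-\infty}^\tau\alpha(\xi(D_z))\,dz .
\end{align*}
Let $\tau_0=-B-1$. Let $\theta$ be the largest $z$ with $\xi(U_z)\ge1$, or $\theta=\tau_0$ if $\xi(M)<1$. Put
\begin{equation}\label{eq:qlevel}
\Lambda(\xi,p)=\{\tau\in[\tau_0,\theta]:\ \Phi^-(\tau)\le0\le\Phi^+(\tau)\}.
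\end{equation}

\begin{lem}\label{lem:qlevel}
Formula~\eqref{eq:qlevel} defines a level rule.
\end{lem}
\begin{proof}
Both $\Phi^-$ and $\Phi^+$ are continuous and nonincreasing in $\tau$, so $\Lambda(\xi,p)$ is an interval. It lies in $[\tau_0,B]$. We have $\Phi^+(\tau_0)\ge0$, because $D_z=\emptyset$ for $z\le\tau_0$. We have $\Phi^-(\theta)\le0$, because $\xi(U_z)<1$ for $z>\theta$. Since $\Phi^-\le\Phi^+$, the nonempty closed subsets $\{\Phi^+\ge0\}$ and $\{\Phi^-\le0\}$ of $[\tau_0,\theta]$ cover that interval. Hence they intersect.

Let $(\xi^t,p^t,\tau^t)\to(\xi,p,\tau)$ with $\tau^t\in\Lambda(\xi^t,p^t)$, and define $U^t_z,D^t_z$ from $p^t$. If $z$ is not one of the prices $p(g)$, then $U^t_z=U_z$ for large $t$. So $\xi^t(U_z^t)\to\xi(U_z)$ and $\xi^t(D_z^t)\to\xi(D_z)$. The integrands are bounded by $m$, and only $z\in[\tau_0,B]$ contributes. Fatou's lemma and the semicontinuity of $\alpha$ and $\beta$ now give $\Phi^-(\tau)\le0\le\Phi^+(\tau)$.

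It remains to check $\tau\le\theta$ when $\tau>\tau_0$. For large $t$ we have $\tau^t>\tau_0$, and so $\xi^t(U^t_{\tau^t})\ge1$. On a subsequence, $U^t_{\tau^t}$ is a fixed set $U$. Then $U\subseteq U_\tau$ and $\xi(U)\ge1$, so $\tau\le\theta$.
\end{proof}

\paragraph{Step 3: rounding}
Call a bundle $S$ a \emph{$\tau$-rounding} of $\xi$ if $\lfloor\xi(Z)\rfloor\le|S\cap Z|\le\lceil\xi(Z)\rceil$ for every $Z$ in the family
\[
\{U_z:z\ge\tau\}\ \cup\ \{D_z:z\le\tau\}\ \cup\ \{M\}\ \cup\ \{\{g\}:g\in M\}.
\]
This family is laminar: any two of its sets are nested or disjoint.

\begin{lem}\label{lem:round}
Let $\tau\in\Lambda(\xi,p)$, and let $S$ be a $\tau$-rounding of $\xi$. Then $S$ has trimmings $S^-$ and $S^+$ with $p(S^-)\le\tau|S^-|$ and $p(S^+)\ge\tau|S^+|$. If $\tau>\tau_0$, then $S^+\ne\emptyset$. If $\tau=\tau_0$, then $|S|\le1$.
\end{lem}
\begin{proof}
Every set $T$ satisfies
\[
p(T)-\tau|T|=\int_\tau^\infty|T\cap U_z|\,dz-\int_{-\infty}^\tau|T\cap D_z|\,dz .
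\]
If $S$ has an item priced above $\tau$, obtain $S^-$ by deleting a most expensive item. Otherwise let $S^-=S$. For $z>\tau$ we have $|S^-\cap U_z|=\max\{|S\cap U_z|-1,0\}\le\alpha(\xi(U_z))$. For $z<\tau$ we have $|S^-\cap D_z|=|S\cap D_z|\ge\beta(\xi(D_z))$. Thus $p(S^-)-\tau|S^-|\le\Phi^-(\tau)\le0$.

Likewise, if $S$ has an item priced below $\tau$, obtain $S^+$ by deleting a cheapest item, and otherwise let $S^+=S$. Then $|S^+\cap U_z|\ge\beta(\xi(U_z))$ for $z>\tau$, and $|S^+\cap D_z|\le\alpha(\xi(D_z))$ for $z<\tau$. Thus $p(S^+)-\tau|S^+|\ge\Phi^+(\tau)\ge0$.

If $\tau>\tau_0$, then $\xi(U_\tau)\ge1$. So $S$ contains an item of $U_\tau$, and this item remains in $S^+$. If $\tau=\tau_0$, then all prices exceed $\tau$, so $p(S^-)\le\tau|S^-|$ forces $S^-=\emptyset$.
\end{proof}

We use the following form of the rounding theorem of \citet[Theorem~1]{BCKM13}. Let $x$ be a real matrix, and let $\mathcal H$ be a union of two laminar families of sets of its positions that includes all singletons. Then $x$ is a convex combination of integer matrices, in each of which the sum over every set of $\mathcal H$ is the floor or the ceiling of the corresponding sum in $x$.

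\begin{prop}\label{prop:quota}
In the quota model, a $K$-certified allocation exists for every $K>1$.
\end{prop}
\begin{proof}
Take $\lambda,x,p,\tau$ from Lemma~\ref{lem:fixed}, with the rules of Steps 1 and 2. Apply the rounding theorem to $x$. The first laminar family consists, in each row $i$, of the sets that define $\tau_i$-roundings. The second consists of the columns. This writes $x$ as a convex combination, with positive coefficients, of allocations $A$ in which each $A_i$ is a $\tau_i$-rounding of $x_i$. They are all feasible and lie in the support of $x$. Since $x\in X(\lambda)$, they all belong to $X(\lambda)$. Fix one of them.

Let $\lambda_i<K\lambda_h$, so that $\tau_i\ge\tau_h$. If $|A_h|\le1$, then $i$ accepts $h$ because $u_i(A_i)\ge0=u_i(\emptyset)$. Otherwise Lemma~\ref{lem:round} gives $\tau_i\ge\tau_h>\tau_0$, and both $A_i^+$ and $A_h^-$ are nonempty. This proves (C2). By~\eqref{eq:slack},
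\[
\lambda_iu_i(A_i^+)=q_i+\frac{p(A_i^+)}{|A_i^+|}\ge q_i+\tau_i\ge q_i+\tau_h\ge q_i+\frac{p(A_h^-)}{|A_h^-|}\ge\lambda_iu_i(A_h^-),
\]
which proves (C1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quota}]
Let $A$ be any $K^*$-certified allocation, with weights $\lambda$. It is fPO. We only need to consider pairs with $\lambda_i\ge K^*\lambda_h$ and $|A_h|\ge2$.

Suppose that $A_i\ne\emptyset$. Exchanging $g\in A_i$ with $g'\in A_h$ preserves feasibility, so $\lambda_i(v_i(g')-v_i(g))\le\lambda_hV$. Thus $v_i(g')-v_i(g)<\gamma$, which means $v_i(g')\le v_i(g)$. This holds for all such $g$ and $g'$, so $u_i(A_i)\ge u_i(A_h)$.

Suppose that $A_i=\emptyset$. Let $A'$ be a feasible allocation with no empty bundle. Then $r_i\ge1$. Since $|A_i|<|A'_i|$, some agent $j$ has $|A_j|>|A'_j|\ge\max\{l_j,1\}$. By (C2), $\lambda_i\ge K^*\lambda_j$. Take any $g\in A_h$. Move $g$ to $i$ and, if $j\ne h$, move one item from $j$ to $h$. The result is feasible, so $\lambda_iv_i(g)\le(\lambda_h+\lambda_j)V$. Thus $v_i(g)\le2V/K^*<\gamma$, which means $v_i(g)=0$. Hence $u_i(A_h)=0=u_i(A_i)$.
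\end{proof}

\section{Computing the allocations}

Deciding whether an \aefone{} allocation satisfies a given quota is NP-complete already for three agents~\citep{HTX23}. Our allocations can be found exactly for any fixed number of agents. We assume that values and entitlements are rational and that entitlements can be evaluated in polynomial time.

\begin{thm}\label{thm:alg}
For fixed $n$, allocations as in Theorems~\ref{thm:general} and~\ref{thm:quota} can be computed in polynomial time.
\end{thm}
\begin{proof}
Feasibility and fairness of an allocation can be tested directly, and fPO by a linear program. So it suffices to produce a polynomial-size list that contains a solution. We may assume $n\ge2$ and $m\ge3$.

Write $M=\{g_1,\dots,g_m\}$, and let $v_i^\delta(g_j)=v_i(g_j)+\delta j^i$ for $\delta>0$. For agents $i<h$, represent each item $g$ by the point $(v^\delta_i(g),v^\delta_h(g))$ in the plane. The orientation determinant of three items is a quadratic polynomial in $\delta$. Its leading coefficient is the determinant with rows $(1,j^i,j^h)$. This is nonzero, because a nonzero polynomial with at most three terms has at most two positive roots. So for all small $\delta$ no three points are collinear, and the orientation of each triple is the sign of the lowest nonzero coefficient.

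Let $\mathcal H_{ih}$ be the family of sets of items that a line weakly separates from their complement. Such a line can be moved until it passes through two of the points. Each set in $\mathcal H_{ih}$ therefore consists of the points on one open side of such a line and a subset of the two points on it. Thus $\mathcal H_{ih}$ has $O(m^2)$ members, is the same for all small $\delta$, and can be listed in polynomial time. For every choice of sets $H_{ih}\in\mathcal H_{ih}$, put $H_{hi}=M\setminus H_{ih}$ and $A_i=\bigcap_{h\ne i}H_{ih}$. List $A$ if it is an allocation. The list has $m^{O(n^2)}$ entries.

Let $K^*$ be defined from $v$. By Proposition~\ref{prop:free} or~\ref{prop:quota}, some allocation $A$ is $K^*$-certified for $v^\delta$. No exchange of two items increases its weighted welfare. So $\lambda_iv^\delta_i-\lambda_hv^\delta_h$ is at least as large on each item of $A_i$ as on each item of $A_h$. Hence some member of $\mathcal H_{ih}$ contains $A_i$ and avoids $A_h$, and $A$ is on the list. One listed allocation is certified along a sequence $\delta\to0$. By Lemma~\ref{lem:closed} it is $K^*$-certified for $v$, and so it is a solution.
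\end{proof}

The restriction to fixed $n$ cannot be dropped unless every problem in PPAD is solvable in polynomial time. \citet[Theorem~1]{Shah26} proves that finding an EF1 and fPO allocation of chores with additive costs $c_i$ is PPAD-hard. That problem is a special case of the free model. It also reduces to the quota model. Add chores of cost zero until there are $n(m+2)$ items, require exactly $m+2$ items per agent, and put $v_i(g)=C-c_i(g)$, where $C$ is the largest cost. In an \aefoo{} comparison it is best for $i$ to delete her worst item and the best item of $A_h$. The remaining sets $S,T$ have equal size, so $c_i(S)\le c_i(T)\le c_i(A_h)$, which is EF1. Every fractional allocation of the original chores extends to a feasible one, so fPO carries over as well.

\section{Conclusion and Future Work}

Under additive valuations, fairness and efficiency remain compatible when entitlements depend on the bundles, provided that one item may be deleted from each compared bundle. This holds for arbitrary positive entitlement functions without quotas, and for average values of goods under every proper quota. Even for average values without quotas, a single deletion is incompatible with fPO.

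Several questions remain. Theorem~\ref{thm:counter} concerns fractional Pareto optimality, and we do not know whether \aefone{} is compatible with Pareto optimality among integral allocations. Its instance has 204 agents, and we have not tried to minimize this number. Our hardness observations use negative values or quotas, so they leave open the complexity of finding an \aefoo{} and fPO allocation of goods without a quota. Finally, an agent's contribution may also depend on what her partners receive, which our model does not cover.

\appendix
\section{Full Proof of Theorem~\ref{thm:counter}}\label{apx:counter}

\subsection{The instance}

Let $\eps=10^{-5}$ and $H=10^5$. There are $n=204$ agents: a reference agent $0$, an agent $d$, two \emph{leaders} $a$ and $b$, and disjoint sets $F_a$ and $F_b$ of $100$ \emph{followers} each. Every item $g$ has a \emph{surplus} $c(g)\in[-10,H]$, which is an integer multiple of $\eps$, and a \emph{score} $f_i(g)$ for each agent $i$. The values are
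\[
v_i(g)=(11+c(g))\exp(\delta f_i(g))>0,
\]
where $\delta>0$ is chosen last.

\paragraph{Contested items}
An item \emph{contested between $i$ and $j$ at threshold} $\theta\in[-20,20]$ has score $-\theta$ for $i$, score $0$ for $j$, and score $-50$ for everyone else. A \emph{spring} of stiffness $\kappa$ from $i$ to $j$ consists of one such item, of surplus $\eps\operatorname{sign}(\kappa)$, for each integer multiple $\theta$ of $\eps/|\kappa|$ in $[-20,20]$. The instance has the following contested items.
\begin{itemize}
\item Springs of stiffness $3$ from $a$ to $0$, stiffness $-1$ from $b$ to $0$, and stiffness $1$ from $d$ to $0$.
\item A spring of stiffness $-1/50$ from $a$ to each member of $F_b$, and a spring of stiffness $1/50$ from $b$ to each member of $F_a$.
\item For each leader $i$ and each $j\in F_i$, two \emph{links} of surplus $2$, contested between $i$ and $j$ at threshold $0$.
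\item For each leader $i$, a \emph{switch} of surplus $-10$, contested between $i$ and $0$ at threshold $0$.
\item An item $g^*$ of surplus $H$, contested between $d$ and $0$ at threshold $-3\eps$.
\end{itemize}

\paragraph{Other items}
Each agent $i$ has $L$ \emph{anchors}, of surplus $-\eps$ and score $100$ for her. She also has $L+o_i/\eps$ \emph{reserve items}, of surplus $\eps$ and score $20$ for her. There are $L_0$ \emph{neutral items}, of surplus $0$ and score $30$ for agent $0$. All other scores of these items are $0$. The offsets are
\[
o_a=o_b=-214,\qquad o_d=-20,\qquad o_j=-1.4\ \ (j\in F_a),\qquad o_j=-0.6\ \ (j\in F_b).
\]

\paragraph{Parameters}
We choose the remaining parameters in this order.
\begin{enumerate}
\item The integer $o_0$ is so large that $c(M)>nH$. Note that $c(M)$ does not depend on $L$ or $L_0$.
\item The integer $L\ge2$ is at least the number of contested items and at least every $|o_i|/\eps$, and $\eps(L-1)$ exceeds the sum of $|c(g)|$ over all contested items. There are then at most $4nL$ items that are not neutral.
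\item The integer $L_0\ge2$ is so large that every set of at least $L_0-1$ items has average surplus below $\eps/(4nL)$.
\item The number $\delta$ is so small that every allocation that is \aefone{} for $v$ is also \aefone{} for the common item values $11+c(g)$. This is possible because there are finitely many allocations, and a violation of \aefone{} consists of finitely many strict inequalities.
\end{enumerate}

\subsection{No allocation is AEF-1 and fPO}

Suppose that $A$ is \aefone{} and fPO. Take positive weights with $A\in X(\lambda)$, and put $y_i=\delta^{-1}\ln(\lambda_i/\lambda_0)$. Then $y_0=0$, and each item $g$ goes to an agent who maximizes $y_i+f_i(g)$. From now on we measure envy by the common values, so nonempty sets are compared by their average surplus. Let $\Delta=\max_iy_i-\min_iy_i$.

\paragraph{Step 1: $\Delta\le20$.}
Since $c(M)>nH$, some bundle has surplus above $H$, and all its trimmings have positive surplus. Every agent accepts its owner. Therefore
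\begin{equation}\label{eq:positive}
\text{every bundle has a trimming of positive surplus.}
\end{equation}
Let $i$ minimize $y_i$. If $20<\Delta<100$, then she receives all her anchors and no reserve item. By the choice of $L$, all trimmings of $A_i$ then have negative surplus. If $\Delta\ge100$, then she can receive only her own anchors, because on any other item her score exceeds another agent's by at most $70$. Both cases contradict~\eqref{eq:positive}.

\paragraph{Step 2: the surplus of each bundle.}
Since $\Delta\le20$, anchors go to their own agents and neutral items go to agent $0$. An item contested between $i$ and $j$ goes to one of these two. It goes to $i$ if $y_i-y_j>\theta$, and to $j$ if $y_i-y_j<\theta$. Counting thresholds shows that a spring from $i$ to $j$ gives them the surpluses $\kappa(20+y_i-y_j)$ and $\kappa(20-y_i+y_j)$ respectively, each up to an error of at most $\eps$.

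Call agent $i$ \emph{high} if $y_i=\min_jy_j+20$, and \emph{low} if $y_i=\max_jy_j-20$. Since $y_0=0$ and $\Delta\le 20$, a high agent has the largest $y_i$ and $y_i\ge0$, while a low agent has the smallest $y_i$ and $y_i\le0$. A reserve item of $i$ can go to $j\ne i$ only if $i$ is low and $j$ is high. Let $z_i$ be the net surplus that $i$ gains from such moves. Then $z_i>0$ only if $i$ is high, and $z_i<0$ only if $i$ is low.

Let $t_j\in\{0,1,2\}$ be the number of links that follower $j$ receives. For a leader $i$, let $\sigma_i=1$ if she receives her switch and $\sigma_i=-1$ otherwise, and put $w_i=z_i+2\sum_{j\in F_i}(1-t_j)$. Writing $\pm\eta$ for an error of absolute value at most $\eta$, the offsets give
\begin{align}
c(A_j)&=-1+2t_j+z_j\pm\tfrac12\qquad(j\in F_a\cup F_b),\label{eq:fol}\\
c(A_d\setminus\{g^*\})&=y_d+z_d\pm\eps,\label{eq:d}\\
c(A_a)&=1+3y_a-\tfrac1{50}\textstyle\sum_{j\in F_b}(y_a-y_j)-5\sigma_a+w_a\pm101\eps,\label{eq:a}\\
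c(A_b)&=1-y_b+\tfrac1{50}\textstyle\sum_{j\in F_a}(y_b-y_j)-5\sigma_b+w_b\pm101\eps.\label{eq:b}
\end{align}

We next bound these surpluses. Let $i\ne0$, so that $L\le|A_i|\le4nL$. If all trimmings of $A_i$ had positive surplus, they would have average surplus at least $\eps/(4nL)$, and agent $0$ would not accept $i$. So some trimming has surplus at most $0$. This gives the upper bounds below, and~\eqref{eq:positive} gives the lower bounds:
\begin{equation}\label{eq:bounds}
\begin{aligned}
0&\le c(A_d)\le H,\\
0&\le c(A_i)\le2&&\text{for followers and for leaders with }\sigma_i=-1,\\
-10&\le c(A_i)\le2&&\text{for leaders with }\sigma_i=1 .
\end{aligned}
\end{equation}
For the lower bounds, note that a positive surplus is at least $\eps$ and that only switches have surplus below $-\eps$.

\paragraph{Step 3: followers have the weight of their leader.}
Let $j\in F_i$. By~\eqref{eq:fol} and~\eqref{eq:bounds}, $t_j=0$ implies $z_j>0$, so that $j$ is high. Likewise $t_j=2$ implies that $j$ is low. If $y_j<y_i$, then $t_j=0$ but $j$ is not high. If $y_j>y_i$, then $t_j=2$ but $j$ is not low. Hence $y_j=y_i$. It follows that $w_i>0$ only if $i$ is high, and $w_i<0$ only if $i$ is low. In particular $y_iw_i\ge0$.

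Put $s_a=y_a+2y_b$ and $s_b=y_b-2y_a$. Then~\eqref{eq:a} and~\eqref{eq:b} become
\begin{equation}\label{eq:leader}
c(A_i)=1+s_i-5\sigma_i+w_i\pm101\eps\qquad(i=a,b).
\end{equation}

\paragraph{Step 4: no agent is high or low.}
By~\eqref{eq:bounds} and~\eqref{eq:leader}, $|s_i+w_i|\le7$ for both leaders and either value of $\sigma_i$. Therefore
\[
\tfrac12(|y_a|+|y_b|)^2\le y_a^2+y_b^2=y_as_a+y_bs_b\le y_a(s_a+w_a)+y_b(s_b+w_b)\le7(|y_a|+|y_b|),
\]
and so $|y_a|+|y_b|\le14$.

If $g^*\notin A_d$, then $y_d\le-3\eps$ and $z_d\le0$, and~\eqref{eq:d} gives $c(A_d)<0$. This contradicts~\eqref{eq:bounds}. So $g^*\in A_d$ and $y_d\ge-3\eps$. If $y_d>\eps$, then $z_d\ge0$ and $c(A_d)>H$, again a contradiction. Thus $|y_d|\le3\eps$.

It follows that $\Delta<20$. No agent is high or low, so all $z_i$ and $w_i$ are zero. By~\eqref{eq:d}, $c(A_d)\ge H-4\eps$, and every trimming of $A_d$ has surplus at least $-4\eps$.

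\paragraph{Step 5: both leaders have surplus at least $-1/4$.}
This is the only step that uses the restriction to a single deletion. Suppose that a leader $i$ has $c(A_i)<-1/4$. Let $S$ be a trimming of $A_i$, and let $T$ be a trimming of $A_d$. Their sizes differ by a factor of at most $4nL/(L-1)\le8n<2000$. If $S=A_i$, then
\[
\frac{c(T)}{|T|}\ge-\frac{4\eps\cdot2000}{|S|}>-\frac1{4|S|}>\frac{c(S)}{|S|}.
\]
If $T=A_d$, then
\[
\frac{c(T)}{|T|}\ge\frac{H-4\eps}{2000\,|S|}>\frac{10}{|S|}>\frac{c(S)}{|S|}.
\]
So the comparison of $i$ with $d$ violates \aefone{}.

\paragraph{Step 6: the contradiction.}
Both leaders have $-1/4\le c(A_i)\le2$ and $w_i=0$. By~\eqref{eq:leader}, $3.5\le\sigma_is_i\le6.5$ for $i=a,b$. Now
\[
5y_a=s_a-2s_b,\qquad 5y_b=2s_a+s_b .
\]
Since $2\cdot3.5>6.5$, the number $y_a$ is nonzero with sign $-\sigma_b$, and $y_b$ is nonzero with sign $\sigma_a$. But a leader receives her switch if $y_i>0$ and does not receive it if $y_i<0$. Hence $\sigma_a=-\sigma_b$ and $\sigma_b=\sigma_a$, which is impossible. \qed

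\end{document}
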